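\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\DKL}{\mathrm D_{\mathrm{KL}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\En}{\mathcal E}
\newcommand{\Ent}{\mathsf H}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\DIV}{div}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{The Speed of Inclusive KL Gradient Flows:\\ Trajectories, Loss Curves, and Proximal Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the Wasserstein gradient flow of the inclusive Kullback--Leibler (KL) divergence reaches its target. Under a Poincar\'e inequality, we give explicit formulas for its trajectory and its loss curve, with nonasymptotic error bounds. In high dimension, the mass at a point $x$ stays in place until a time of about $\mu_0(x)/\pi(x)$ and then joins the target. The loss follows the error curve of the likelihood-ratio test and stalls at the Chernoff information. The convergence time is $\exp((1+o(1))\DKL(\mu_0|\pi))$. We also find the exact exponent for the Jensen--Shannon divergence and for all power divergences of order $p<1$. Without any functional inequality, we bound the error on both sides by a Sobolev discrepancy. We show that on no target, multimodal or not, is the inclusive flow faster in total variation than the exclusive flow by more than a factor depending only on the accuracy. Finally, for product measures with a log-concave target, we compute the exact trade-off between step size, number of steps, and accuracy of the minimizing movement scheme.
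\end{abstract}

\section{Introduction}
A distribution $\mu$ can be fitted to a target $\pi$ by minimizing the exclusive divergence $\DKL(\mu|\pi)$, or by solving the inclusive problem
\begin{align}
\min_{\mu\in\mathcal P}\DKL(\pi|\mu).\label{eq:problem}
\end{align}
The first choice has a mature quantitative theory. Its Wasserstein gradient flow is the Fokker--Planck equation \cite{JKO,Otto}, and a log-Sobolev inequality gives convergence in a time that is logarithmic in the initial divergence \cite{BGL}. The second choice can be implemented from samples of $\pi$ and penalizes missed modes. Zhu \cite{Zhu} recently organized a number of algorithms for \eqref{eq:problem} around its Wasserstein gradient flow,
\begin{align}
\dot\mu=\DIV\Big(\mu\nabla\Big(1-\frac{\mathrm d\pi}{\mathrm d\mu}\Big)\Big).\label{eq:ikl}
\end{align}
In that work, maximum mean discrepancy (MMD) descent and a local-regression particle method both appear as approximations of \eqref{eq:ikl}. Rates are obtained there when the geometry has a Fisher--Rao component, but not for \eqref{eq:ikl} itself. How fast is the flow that these algorithms approximate? Does the mode-covering property of the objective help the dynamics? We answer both questions by matching upper and lower bounds.

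\paragraph*{Overview of main results}
Let $u_0=\mathrm d\mu_0/\mathrm d\pi$. Suppose that $\pi$ satisfies a Poincar\'e inequality and that $\log u_0$ is smooth. We show that the solution of \eqref{eq:ikl} is described by
\begin{align}
\mu_t\approx\mu_0|_{\{u_0>t\}}+\mu_0(u_0\le t)\,\pi,
\qquad
\DKL(\pi|\mu_t)\approx-\log\int\min\{\mu_0,t\pi\}
\label{eq:summary}
\end{align}
(Theorems~\ref{thm:trajectory} and~\ref{thm:loss}). The errors, measured in $\log t$ and in the loss, are logarithmic in the smoothness and Poincar\'e constants. When $\log u_0$ concentrates under $\mu_0$, the convergence time is therefore
\[
\exp\big((1+o(1))\DKL(\mu_0|\pi)\big).
\]
Between two unit Gaussians at distance $R$ this is $e^{(1+o(1))R^2/2}$, whereas the exclusive flow needs a time of about $\log R$. The description of the trajectory extends to a large class of divergences (Corollary~\ref{cor:exponent}).

For an arbitrary smooth positive target, Theorem~\ref{thm:general} determines the convergence time up to a factor of order $\DKL(\mu_0|\pi)$. This gives the exact order in which the modes of a low-temperature target are filled (Corollary~\ref{cor:modes}). Moreover, the exclusive flow $\nu_t$ with the same initial condition always satisfies (Theorem~\ref{thm:never})
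\[
\TV(\nu_{Kt},\pi)\le\TV(\mu_t,\pi)+\frac{2+\log K}{K},\qquad K\ge1 .
\]

One might hope to compensate for a slow flow by taking long implicit steps. Theorem~\ref{thm:jko} computes the limiting accuracy of the minimizing movement scheme for product measures, as a function of the step size $h$ and the number of steps. The number of steps needed for convergence drops from exponential to polynomial at $h=\frac12W_2^2(\mu_0,\pi)$.

\section{Preliminaries}\label{sec:prelim}
\paragraph*{Notation}
The target $\pi$ is a smooth positive probability density on $\R^d$, $d\ge1$, and we identify measures with their densities. The norm of $L^q(\pi)$ is $\|\cdot\|_q$. For probability densities $u,v$ relative to $\pi$, we have $\TV(u\pi,v\pi)=\frac12\|u-v\|_1=\|(u-v)^+\|_1$. We set
\[
Lf=\Delta f+\nabla\log\pi\cdot\nabla f,\qquad \En(f)=\int|\nabla f|^2\dd\pi,\qquad P_t=e^{tL}.
\]
The operator $L$ is self-adjoint on $L^2(\pi)$, with core $C_c^\infty$ and form domain $H^1(\pi)$ \cite{BGL}. The Poincar\'e constant $C_P\in(0,\infty]$ is the least constant such that $\Var_\pi f\le C_P\En(f)$ for all $f$. The standard normal distribution function is $\Phi$. Unless stated otherwise, $C$ is an absolute constant.

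\paragraph*{Divergences and their Wasserstein gradient flows}
Let $\varphi$ be smooth on $(0,\infty)$, with $\varphi''>0$, $\varphi(1)=\varphi'(1)=0$ and $\varphi''(1)=1$. In terms of $u=\mathrm d\mu/\mathrm d\pi$, the gradient structure
\[
\begin{cases}
\text{Space:}&\mathcal P\\
\text{Energy functional:}&\int\varphi(u)\dd\pi\\
\text{Dissipation geometry:}&\text{Wasserstein}
\end{cases}
\]
generates the equation
\begin{align}
\partial_tu=L\beta(u),\qquad\beta(s)=\int_1^sr\varphi''(r)\dd r.\label{eq:flow}
\end{align}
\emph{We assume throughout that $\beta$ is concave.} This covers the power divergences of order $p\le1$, for which $\varphi''(s)=s^{p-2}$ and $\beta(s)=(s^p-1)/p$. The exclusive KL is $p=1$ and the Hellinger divergence is $p=\frac12$. The inclusive KL is $p=0$, where $\beta=\log$ and \eqref{eq:flow} is \eqref{eq:ikl}. The normalized Jensen--Shannon divergence has $\beta(s)=2\log\frac{1+s}2$.

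We call a function \emph{regular} if it lies between two positive constants. For regular initial data, \eqref{eq:flow} has a unique regular finite-energy solution. The solution map $S_t$ preserves mass, fixes constants, and satisfies
\begin{align}
\|(S_tu-S_tv)^+\|_1\le\|(u-v)^+\|_1 ;\label{eq:contraction}
\end{align}
see Appendix~\ref{app:basic}. It therefore has a unique continuous extension to all nonnegative $u_0\in L^1(\pi)$. The flow started at a probability density $\mu_0=u_0\pi$ is $\mu_t=u_t\pi$ with $u_t=S_tu_0$.

\paragraph*{The initial condition}
We write $\ell=\log u_0$ and $\Ent=\DKL(\mu_0|\pi)$. In Sections~\ref{sec:trajectory} and~\ref{sec:loss} only, we assume that $\ell\in C^2$ and that some finite $\Lambda>0$ satisfies
\begin{align}
\int e^{g/\Lambda}\dd\mu_0\le2,\qquad\text{where } g=|L\ell|+|\nabla\ell|^2.\label{eq:Lambda}
\end{align}
In particular $\int g\dd\mu_0\le\Lambda$, which is all that Theorem~\ref{thm:trajectory} uses.

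By the \emph{product case} we mean $\mu_0=\bar\mu^{\otimes d}$ and $\pi=\bar\pi^{\otimes d}$ with $d\to\infty$. Here $\bar\mu=\bar u\bar\pi$ and $\bar\pi$ are fixed densities on $\R$, with $C_P(\bar\pi)<\infty$ and $D=\DKL(\bar\mu|\bar\pi)\in(0,\infty)$. Then $\Ent=dD$, and $C_P$ does not depend on $d$. If \eqref{eq:Lambda} holds for $d=1$, then by Jensen's inequality it holds for all $d$ with $\Lambda=O(d)$.

\section{Trajectories of the Wasserstein gradient flow}\label{sec:trajectory}
The time needed to release mass of relative density $s$ is governed by
\[
\tau(s)=\frac{s-1}{\beta(s)},\qquad s>1,
\]
which is nondecreasing because $\beta$ is concave. For a level $M$, define the probability measure
\[
\mu^{[M]}=\mu_0|_{\{u_0>M\}}+\mu_0(u_0\le M)\,\pi .
\]
It leaves the mass above level $M$ untouched and distributes the rest according to $\pi$.

\begin{theorem}[Trajectory of the flow]\label{thm:trajectory}
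For $\eps\in(0,\frac12]$ there is a constant $C_{\varphi,\eps}$, depending only on $\varphi$ and $\eps$, with the following property. If $2\le M_-\le M\le M_+$ and
\begin{align}
C_P\,\tau(M_-)\log\frac{M_-}{\eps^2}\ \le\ t\ \le\ \frac{\tau(M_+)}{C_{\varphi,\eps}\,\Lambda},\label{eq:window}
\end{align}
then
\[
\TV\big(\mu_t,\mu^{[M]}\big)\le\mu_0\big(M_-<u_0<eM_+\big)+3\eps+\frac1{M_+}.
\]
\end{theorem}

For the inclusive KL we have $\tau(s)=(s-1)/\log s$. In the product case one can then choose $\log M_+-\log M_-=O(\log d)$, while $\ell$ fluctuates on the scale $\sqrt d$. The first error term is thus negligible.

\begin{corollary}[Exact convergence time]\label{cor:exponent}
For the power divergence of order $p<1$, let $\lambda=\min\{1,1-p\}$. For the Jensen--Shannon divergence, let $\lambda=1$.
\begin{enumerate}
\item[(a)] Consider any sequence of pairs $(\mu_0,\pi)$, in any dimensions, such that
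\[
\Ent\to\infty,\qquad\Var_{\mu_0}\ell=o(\Ent^2),\qquad\log(1+C_P+\Lambda)=o(\Ent).
\]
Let $t=e^{\theta\lambda\Ent}$ with $\theta>0$ fixed. Then $\TV(\mu_t,\mu_0)\to0$ if $\theta<1$, and $\TV(\mu_t,\pi)\to0$ if $\theta>1$.
\item[(b)] In the product case, suppose that $\sigma^2=\Var_{\bar\mu}\log\bar u<\infty$. Let $\log t=\lambda(dD+z\sigma\sqrt d)$ with $z\in\R$ fixed. Then $\TV(\mu_t,\pi)\to1-\Phi(z)$. For every fixed $n$, the marginal of $\mu_t$ on the first $n$ coordinates converges in total variation to
\[
(1-\Phi(z))\,\bar\mu^{\otimes n}+\Phi(z)\,\bar\pi^{\otimes n}.
\]
\end{enumerate}
\end{corollary}

Part (a) needs no product structure. Suppose, for example, that the Hessians of $-\log\mu_0$ and $-\log\pi$ lie between two fixed positive multiples of the identity, and that the two modes are $O(\sqrt d)$ apart. Then $C_P=O(1)$, $\Lambda=O(d)$ and $\Var_{\mu_0}\ell=O(d)$, so (a) applies whenever $\Ent/\sqrt d\to\infty$. The exclusive flow converges in time $O(\log d)$ for these pairs.

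The exponent cannot be read off from the initial velocity $-u_0^{p-1}\nabla\ell$. That would suggest $\lambda=1-p$, which is wrong for every $p<0$. In that range the dense region is eroded from its boundary long before its own velocity could move it.

\paragraph*{Connection with the Fisher--Rao geometry}
The Fisher--Rao gradient flow of the inclusive KL is the straight line $e^{-t}\mu_0+(1-e^{-t})\pi$ \cite{Zhu}. By part (b), the marginals of the Wasserstein flow travel along \emph{the same line}, on an exponentially slower clock. When the two geometries are combined as in \cite{Zhu}, transport contributes almost nothing.

\begin{proposition}[Wasserstein--Fisher--Rao flow]\label{prop:wfr}
Let $\alpha>0$ and let $\mu_t=u_t\pi$ solve $\partial_tu=\alpha L\log u+1-u$, with solutions defined as for \eqref{eq:flow}. Then
\[
\sup_{t\ge0}\TV\big(\mu_t,\ e^{-t}\mu_0+(1-e^{-t})\pi\big)\le\alpha\int g\sqrt{u_0}\dd\pi .
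\]
In the product case, the integral is exponentially small in $d$ if it is finite for $d=1$.
\end{proposition}

\section{The loss curve of the inclusive KL functional}\label{sec:loss}
From now on $\beta=\log$. While $\mu_t$ is close to $\mu_0$ in total variation, the loss $\DKL(\pi|\mu_t)$ is decided by an exponentially small amount of mass. We can nevertheless compute it. Let
\[
A(t)=\int\min\{u_0,t\}\dd\pi=\min_{B\subset\R^d}\big\{\mu_0(B^c)+t\,\pi(B)\big\}.
\]
This is the least weighted error of a test between $\mu_0$ and $\pi$.

\begin{theorem}[Loss curve]\label{thm:loss}
For all $t\ge1$,
\[
-\log(1+\Lambda)-2\log\log\frac{et}{A(t)}-C
\ \le\ \DKL(\pi|\mu_t)-\log\frac1{A(t)}\ \le\ \log(1+C_P)+\frac12 .
\]
Moreover, for every initial density, smooth or not, and all $t,M>0$,
\begin{align}
\DKL(\pi|\mu_t)\le\log\frac1{A(M)}+\frac{C_PM}{2t}.\label{eq:lossupper}
\end{align}
\end{theorem}

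Since $A(M)\to1$ as $M\to\infty$, a Poincar\'e inequality implies $\DKL(\pi|\mu_t)\to0$ for every initial density, even if the initial loss is infinite. In high dimension the curve has an exact limit.

\begin{corollary}[Chernoff plateau]\label{cor:chernoff}
In the product case, if $t\ge1$ and $\frac1d\log t\to c\in[0,\infty)$, then
\[
\frac1d\DKL(\pi|\mu_t)\longrightarrow\max_{0\le s\le1}\Big\{-(1-s)c-\log\int\bar u^s\dd\bar\pi\Big\}.
\]
\end{corollary}

For $c=0$ the limit is the Chernoff information between $\bar\mu$ and $\bar\pi$. The normalized loss reaches this value by time $1$ and keeps it for all subexponential times. As another example, let $\mu_0$ and $\pi$ be unit Gaussians in any dimension, with means at distance $R\ge2$. Then $\Lambda=O(R^2)$ and $A(t)=\Phi(\frac{\log t}R-\frac R2)+t\,\Phi(-\frac{\log t}R-\frac R2)$, so
\[
\DKL(\pi|\mu_t)=\frac12\Big(\frac R2-\frac{\log t}R\Big)^2+O(\log R),\qquad1\le t\le e^{R^2/2}.
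\]
The loss falls at once from $R^2/2$ to about $R^2/8$ and then stalls. Along the exclusive flow, the same inclusive loss equals $e^{-2t}R^2/2$.

\section{Arbitrary targets: mode covering and the exclusive KL flow}\label{sec:general}
We now drop both the Poincar\'e inequality and the smoothness of $\mu_0$. Define
\[
\mathsf S(\eta)=\sup\Big\{\int f\dd(\mu_0-\pi):\ 0\le f\le1,\ \En(f)\le\eta\Big\}.
\]
This is a Sobolev discrepancy in the sense of \cite{Mroueh}, restricted to bounded test functions.

\begin{theorem}[Two-sided bound for every target]\label{thm:general}
For every initial density and all $t,\eta>0$,
\[
\mathsf S(\eta)-\sqrt{\eta\,t\,\Ent}\ \le\ \TV(\mu_t,\pi)\ \le\ \mathsf S\Big(\frac1{4t}\Big).
\]
\end{theorem}

For $\eta=\eps^2/(t\Ent)$ the lower bound is $\mathsf S(\eps^2/(t\Ent))-\eps$. Up to this rescaling of time, the flow has failed to converge at time $t$ exactly when $\mu_0$ and $\pi$ are separated by a test function of energy $1/t$. For multimodal targets the resulting picture is explicit.

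\begin{corollary}[Filling of modes at low temperature]\label{cor:modes}
Let $V$ be smooth, with $\min V=0$, $V\to\infty$ at infinity and $\int e^{-V}<\infty$. Suppose that $\pi_\eps\propto e^{-V/\eps}$ converges weakly to $\pi_0$ as $\eps\to0$. Fix a bounded, compactly supported density $\mu_0$, and set
\[
\Gamma(c)=\sum_U\big(\pi_0(U)-\mu_0(U)\big)^+,
\]
where $U$ runs over the connected components of $\{V<c\}$. At every continuity point $c>0$ of $\Gamma$, the flow with target $\pi_\eps$ satisfies $\TV(\mu_{t},\pi_\eps)\to\Gamma(c)$ for $t=e^{c/\eps}$.
\end{corollary}

Thus the modes can draw only on the mass that starts in their own component of $\{V<c\}$. Mass that starts higher up is unavailable even when no barrier lies in its way. The next theorem shows that there is no target on which the inclusive flow has a substantial advantage in total variation.

\begin{theorem}[Comparison with the exclusive KL flow]\label{thm:never}
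Let $\nu_t=(P_tu_0)\pi$ be the Fokker--Planck flow started at $\mu_0$. For every target, every initial density, every $t>0$ and every $K\ge1$,
\[
\TV(\nu_{Kt},\pi)\le\TV(\mu_t,\pi)+\frac{2+\log K}K .
\]
\end{theorem}

\section{Minimizing movements with large step sizes}\label{sec:jko}
The implicit discretization of \eqref{eq:ikl} is the scheme \cite{JKO}
\begin{align}
\mu^{k}\in\operatorname*{argmin}_{\mu\in\mathcal P_2}\ \DKL(\pi|\mu)+\frac1{2h}W_2^2(\mu,\mu^{k-1}),\qquad\mu^0=\mu_0,\label{eq:jko}
\end{align}
where $\mathcal P_2$ is the set of probability measures with finite second moment. For $\mu_0,\pi\in\mathcal P_2$, minimizers exist by tightness and lower semicontinuity. The number of steps is a measure of cost that is not affected by rescaling time. In the product case, define
\[
\omega(c)=\min\big\{W_2^2(\rho,\bar\mu):\ \DKL(\rho|\bar\pi)\le c\big\},\qquad0\le c<D .
\]
The constraint set is weakly compact and does not contain $\bar\mu$. Hence the minimum is attained and is positive.

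\begin{theorem}[Step size, number of steps, and accuracy]\label{thm:jko}
In the product case, let $\bar\pi$ be log-concave and $\bar\mu\in\mathcal P_2$. Let $h$ and $k$ depend on $d$ in such a way that
\[
\frac hd\to\kappa\in[0,\infty),\qquad\frac{kh}d\to\infty,\qquad\frac{\log(kh)}d\to c\in[0,\infty).
\]
Then
\[
\TV(\mu^k,\pi)\longrightarrow
\begin{cases}
\big(1-2\kappa/\omega(c)\big)^+&\text{if }c<D,\\
0&\text{if }c>D.
\end{cases}
\]
\end{theorem}

For $\kappa=0$ we recover the time $e^{dD}$ of the continuous flow. Since $\omega(0)=W_2^2(\bar\mu,\bar\pi)$, there is a sharp threshold at $\kappa=\frac12W_2^2(\bar\mu,\bar\pi)$. Above it, any diverging number of steps suffices. Below it, subexponentially many steps deliver only the fraction $2h/W_2^2(\mu_0,\pi)$ of the mass. For unit Gaussians $\bar\mu,\bar\pi$ at distance $R$, Talagrand's inequality gives $\omega(c)=(R-\sqrt{2c})^2$.

The threshold comes from a Harnack inequality that has no counterpart in continuous time. After a single step, $\sqrt{\mathrm d\pi/\mathrm d\mu}$ is Lipschitz with constant $(2h)^{-1/2}$ (Lemma~\ref{lem:step}). The remaining mass therefore acts on a whole neighborhood of its location, and the speed is set by the $\pi$-measure of that neighborhood.

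\section{Further related works and discussions}
The closest convergence results that we know are the following. Huang and Zhang \cite{HZ} construct the Jensen--Shannon flow and prove that it converges to the target, without a rate. Iacobelli, Patacchini and Santambrogio \cite{IPS} treat the powers $p<0$ on compact domains by minimizing movements and prove exponential convergence, with constants that depend on the data. For $p=2$, Chewi et al.\ \cite{Chewi} obtain rates under a Poincar\'e inequality. To our knowledge, no matching bounds in high dimension were available for any $p<1$.

It is well known that divergence-based gradients are small where the model and the target barely overlap \cite{AB,MonoFlow}. The persistence of point masses under very fast diffusion is also classical \cite{Vazquez}. Our results describe what then happens along the whole trajectory. The threshold $e^{\DKL}$ parallels the sample size of importance sampling found by Chatterjee and Diaconis \cite{CD}, with $\pi$ in the role of the proposal. The role of energy in Corollary~\ref{cor:modes} is familiar from the potential theory of metastability \cite{BEGK}.

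Our proofs use the $L^1$ comparison argument of Artola \cite{Artola}, the $H^{-1}$ monotonicity of Brezis \cite{Brezis}, the flow interchange technique of \cite{MMS}, and concentration arguments from \cite{GM,Marton,Gozlan}.

We do not analyze kernelized flows at a positive bandwidth. These include the local-regression flows of \cite{Liu,Zhu}, the flows of smoothed divergences in \cite{Cao}, and MMD flows, for which rates on the torus are proved in \cite{CCCF}. Our results do constrain them in one respect. A method that stays close to \eqref{eq:ikl} in total variation inherits its exponential convergence time. A fast method in high dimension must therefore depart from this flow.

\appendix
\section{Basic properties of the flow}\label{app:basic}
Let $\mathcal X$ be the class of regular functions $v\in C([0,\infty);L^2(\pi))\cap L^2_{\rm loc}([0,\infty);H^1(\pi))$ such that $\partial_tv\in L^2_{\rm loc}([0,\infty);H^1(\pi)^*)$. Given regular data, modify $\beta$ outside a compact subinterval of $(0,\infty)$ containing their values, so that $\beta'$ is Lipschitz and lies between positive constants. Equation \eqref{eq:flow} is then uniformly parabolic. A finite-energy solution is obtained in the standard way: solve Neumann problems on balls \cite{LSU} and let the radius tend to infinity, using the energy estimate and local compactness. The argument of the next lemma, applied with constants, shows that the solution stays within the initial bounds. So it lies in $\mathcal X$ and solves the original equation. Testing with $1$ gives conservation of mass.

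\begin{lemma}[Comparison]\label{lem:comparison}
Let $u\in\mathcal X$ solve \eqref{eq:flow}. Let $v\in\mathcal X$ satisfy $\partial_tv\ge L\beta(v)-G$ in distributions, where $0\le G\in L^1_{\rm loc}([0,\infty);L^1(\pi))$. Then
\[
\|(u_t-v_t)^+\|_1\le\|(u_0-v_0)^+\|_1+\int_0^t\|G_s\|_1\dd s .
\]
\end{lemma}
\begin{proof}
By cutoff and mollification, we may test with bounded nonnegative functions in $H^1(\pi)$. Take $f=\Theta_\eta'(u-v)$, where $\Theta_\eta'(s)=\min\{s^+/\eta,1\}$ and $\Theta_\eta(0)=0$. Since
\[
\nabla(\beta(u)-\beta(v))=\beta'(u)\nabla(u-v)+(\beta'(u)-\beta'(v))\nabla v,
\]
we obtain
\[
\frac{\mathrm d}{\mathrm dt}\int\Theta_\eta(u-v)\dd\pi\le\|G\|_1+\operatorname{Lip}(\beta')\int_{\{0<u-v<\eta\}}|\nabla(u-v)||\nabla v|\dd\pi .
\]
Integrate in time and let $\eta\to0$. The last term vanishes by dominated convergence.
\end{proof}

This proves uniqueness and \eqref{eq:contraction}. We record three further facts about regular solutions. First, integration in time gives
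\begin{align}
\int f(u_t-u_0)\dd\pi=-\int\nabla f\cdot\nabla Y_t\dd\pi,\qquad Y_t=\int_0^t\beta(u_s)\dd s,\qquad f\in H^1(\pi).\label{eq:weak}
\end{align}
Second, for $\beta=\log$ the chain rule gives
\begin{align}
\frac{\mathrm d}{\mathrm dt}\int u\log u\dd\pi=-\En(\log u),\qquad\frac{\mathrm d}{\mathrm dt}\int\log u\dd\pi\ge0.\label{eq:entropy}
\end{align}
Third, let $v,\tilde v$ be regular solutions with $v_0-\tilde v_0=-Lw$ for some $w$ in the domain of $L$. Set
\[
Z_t=w-\int_0^t(\beta(v_s)-\beta(\tilde v_s))\dd s,\qquad N(t)=\En(Z_t).
\]
By \eqref{eq:weak}, $\int f(v_t-\tilde v_t)\dd\pi=\int\nabla f\cdot\nabla Z_t\dd\pi$. The choices $f=\partial_tZ_t$ and $f=Z_t-\int Z_t\dd\pi$ yield
\begin{align}
N'(t)=-2\int(v_t-\tilde v_t)\big(\beta(v_t)-\beta(\tilde v_t)\big)\dd\pi,\qquad N(t)\le C_P\|v_t-\tilde v_t\|_2^2.\label{eq:N}
\end{align}

\section{Proofs for the trajectory and the loss curve}
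We treat the mass below and above a level $M$ separately.

\begin{lemma}[Mass below level $M$ equilibrates]\label{lem:melt}
Suppose that $C_P<\infty$. Let $v_t=S_t\min\{u_0,M\}$ and $m=A(M)$.
\begin{enumerate}
\item[(a)] If $M\ge2$, $\eps\le\frac12$ and $t\ge C_P\tau(M)\log(M/\eps^2)$, then $\|v_t-m\|_1\le\eps$.
\item[(b)] If $\beta=\log$, then $-\int\log(v_t/m)\dd\pi\le C_PM/(2t)$ for all $t,M>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $m\le\min\{1,M\}$. We may assume that $v_0$ is regular, by replacing it with $(1-\delta)v_0+\delta m$ and letting $\delta\to0$. For (b), this limit uses Fatou's lemma with $s-1-\log s\ge0$. Apply \eqref{eq:N} with $\tilde v=m$ and $w=(-L)^{-1}(v_0-m)$. Then $N(0)\le C_PMm$.

(a) The secant slopes of a concave function decrease in both endpoints. Since $v\le M$ and $m\le1$, we have $(v-m)(\beta(v)-\beta(m))\ge(v-m)^2/\tau$, where $\tau=\tau(M)$. Hence
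\[
N'\le-\frac2\tau\|v-m\|_2^2\le-\frac{2N}{C_P\tau}.
\]
As $\|v_s-m\|_1$ is nonincreasing,
\[
\frac t2\|v_t-m\|_1^2\le\int_{t/2}^t\|v_s-m\|_2^2\dd s\le\frac\tau2N(t/2)\le\frac{C_P\tau}2Me^{-t/(C_P\tau)}\le\frac t2\eps^2 .
\]

(b) Let $F(t)=-\int\log(v_t/m)\dd\pi$, which is nonincreasing by \eqref{eq:entropy}. Since $\int v\log(v/m)\dd\pi\ge0$, \eqref{eq:N} gives $N'\le-2mF$. Thus $2mtF(t)\le C_PMm$.
\end{proof}

\begin{lemma}[Mass above level $M$ stays in place]\label{lem:freeze}
Let $0<\delta\le1$ and $M\ge2$. There is a function $v$ with $v=\delta$ on $\{u_0\le M\}$, $v=u_0$ on $\{u_0\ge eM\}$, and $\delta\le v\le u_0$ elsewhere, such that
\begin{align}
\|(S_tv-v)^+\|_1=\|(v-S_tv)^+\|_1\le Ct\Lambda\,\frac{\beta(M)-\beta(\delta)}{M-\delta}.\label{eq:freeze}
\end{align}
If $\beta=\log$, the right side can be replaced by $Ct\log(eM/\delta)\int_{\{u_0\ge M\}}g\dd\pi$.
\end{lemma}
\begin{proof}
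Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $b(s)=\beta(e^s)-\beta(\delta)$, and define $v$ by
\[
\beta(v)=\beta(\delta)+\Psi(\ell),\qquad\Psi(s)=\chi(s-\log M)\,b(s).
\]
Then $v$ takes the stated values, and $L\beta(v)=\Psi'(\ell)L\ell+\Psi''(\ell)|\nabla\ell|^2$. Concavity of $\beta$ gives $b''\le b'$, so
\[
L\beta(v)\le G:=Cg\,\big(b(\ell)\one_{\{M\le u_0\le eM\}}+b'(\ell)\one_{\{u_0\ge M\}}\big).
\]
Again by concavity, on $\{u_0\ge M\}$ both $b(\ell)$ and $b'(\ell)=u_0\beta'(u_0)$ are at most
\[
u_0\,\frac{\beta(M)-\beta(\delta)}{M-\delta}.
\]
For $\beta=\log$ we also have $b'=1$, and $b(\ell)\le\log(eM/\delta)$ where $u_0\le eM$. So $t\|G\|_1$ satisfies both stated bounds.

For $n>eM$, the function $v_n=\min\{v,n\}$ is regular. It lies in $H^1(\pi)$, because $\int_{\{u_0\ge M\}}|\nabla\ell|^2\dd\pi\le\Lambda/M$. Kato's inequality gives $L\beta(v_n)\le G$. Lemma~\ref{lem:comparison}, applied with the time-independent function $v_n$, yields $\|(S_tv_n-v_n)^+\|_1\le t\|G\|_1$. Now let $n\to\infty$. The equality in \eqref{eq:freeze} is conservation of mass.
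\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trajectory}]
Let $a=u_0\one_{\{u_0\ge eM_+\}}$, and let $b$ be the constant $\mu_0(u_0\le M_-)$. Take $v$ from Lemma~\ref{lem:freeze} with level $M_+$ and $\delta=\eps$. The quotient in \eqref{eq:freeze} is at most $(1+|\beta(\eps)|/\beta(2))/\tau(M_+)$. For a suitable $C_{\varphi,\eps}$, condition \eqref{eq:window} thus gives $\|(v-S_tv)^+\|_1\le\eps$. Since $a\le v\le u_0+\eps$, \eqref{eq:contraction} implies
\[
\|(a-u_t)^+\|_1\le2\eps .
\]
Next, $u_t\ge S_t\min\{u_0,M_-\}$ and $b\le A(M_-)$. Lemma~\ref{lem:melt}(a) therefore gives $\|(b-u_t)^+\|_1\le\eps$. Now
\[
(a+b-u_t)^+\le(a-u_t)^++(b-u_t)^++\min\{a,b\},
\]
and $\|\min\{a,b\}\|_1\le\pi(u_0\ge eM_+)\le1/M_+$. Finally, the density of $\mu^{[M]}$ exceeds $a+b$ by a nonnegative function with integral $\mu_0(M_-<u_0<eM_+)$. Adding the four contributions proves the theorem.
\end{proof}

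\begin{proof}[Proof of Corollary~\ref{cor:exponent}]
In each case $\log\tau(s)=\lambda\log s+O(\log\log s)$ as $s\to\infty$. Set $M=t^{1/\lambda}$, and note that $\TV(\mu^{[M]},\pi)=\mu_0(u_0>M)+O(1/M)$.

For (a), take $M_\pm=Me^{\pm\eta\Ent}$ with $0<\eta<\min\{\theta,|\theta-1|\}$. For every fixed $\eps$, condition \eqref{eq:window} eventually holds. By Chebyshev's inequality, $\ell/\Ent\to1$ in $\mu_0$-probability. Hence $\TV(\mu_t,\mu^{[M]})\to0$, and $\mu_0(u_0>M)$ tends to $1$ if $\theta<1$ and to $0$ if $\theta>1$.

For (b), note that $\sigma>0$ because $D>0$, and take $M_\pm=M\exp(\pm d^{1/4})$. Again \eqref{eq:window} eventually holds. The central limit theorem gives $\mu_0(M_-<u_0<eM_+)\to0$ and $\mu_0(u_0>M)\to1-\Phi(z)$. The last limit also holds conditionally on any values of the first $n$ coordinates. Dominated convergence then gives the statement on marginals.
\end{proof}

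\begin{proof}[Proof of Proposition~\ref{prop:wfr}]
The construction in Appendix~\ref{app:basic} and Lemma~\ref{lem:comparison} remain valid with the reaction term, since its contribution $-\int(u-v)f\dd\pi$ is nonpositive. Assume that the integral in the statement is finite.

Suppose first that $\ell$ is bounded, without requiring $u_0$ to have mass one. Let $y_t=e^{-t}u_0+1-e^{-t}$ and $q_t=e^{-t}u_0/y_t\in[0,1]$. Then $\partial_ty=1-y$ and
\[
L\log y_t=q_tL\ell+q_t(1-q_t)|\nabla\ell|^2\le q_tg,\qquad
\int_0^\infty q_t\dd t=\frac{u_0\log u_0}{u_0-1}\le\sqrt{u_0}.
\]
Comparison gives $\|(u_t-y_t)^+\|_1\le\alpha\int g\sqrt{u_0}\dd\pi$.

In general, replace $\ell$ by $\psi_n(\ell)$. Here $\psi_n$ is the identity on $[-n,n]$ and is locally constant outside $[-n-1,n+1]$, with $0\le\psi_n'\le1$ and $|\psi_n''|\le C$. The new integrand is at most $Cg\sqrt{u_0}$, so we may pass to the limit.

In the product case the integral is at most a constant times $d\,(\int\sqrt{\bar u}\dd\bar\pi)^{d-1}$, and $\int\sqrt{\bar u}\dd\bar\pi<1$.
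\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loss}]
Inequality \eqref{eq:lossupper} follows from $u_t\ge S_t\min\{u_0,M\}$ and Lemma~\ref{lem:melt}(b). We have $A(Ks)\le KA(s)$ for $K\ge1$, so the choice $M=t/(1+C_P)$ gives the upper bound.

For the lower bound, write $A=A(t)\le1$. Take $v$ from Lemma~\ref{lem:freeze} with $M=2t$ and $\delta=A$. The set $E=\{u_0\ge2t\}$ satisfies $\pi(E)\le A/t$. By \eqref{eq:Lambda}, it also satisfies $\int_Ee^{g/\Lambda}\dd\pi\le1/t$. The inequality $g/\Lambda\le\log(1/A)+Ae^{g/\Lambda}$ then gives
\[
\int_Eg\dd\pi\le\frac{\Lambda A}t\log\frac eA .
\]
Moreover, $\|(u_0-v)^+\|_1\le\mu_0(u_0<2et)\le A(2et)\le2eA$. By \eqref{eq:contraction} and Lemma~\ref{lem:freeze}, the function $y=A+(u_t-v)^+$ therefore satisfies
\[
\int y\dd\pi\le CA(1+\Lambda)\log^2\frac{et}A .
\]
Since $v\le A+u_0\one_E$, we have $u_t\le y+u_0\one_E$. Together with $y\ge A$, this gives
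\[
\log u_t\le\log y+\one_E\log(1+u_0/A)\le\log y+\one_E\big(\log(1/A)+u_0\big).
\]
The last term has integral at most $A\log(1/A)+1\le2$. By Jensen's inequality,
\[
\DKL(\pi|\mu_t)=-\int\log u_t\dd\pi\ge-\log\int y\dd\pi-2,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:chernoff}]
It suffices to show that $-\frac1d\log A(t)$ has the stated limit, because the errors in Theorem~\ref{thm:loss} are then $O(\log d)$. This limit is the classical exponent of the likelihood-ratio test \cite[Section~3.4]{DZ}, and we recall the argument.

Let $\psi(s)=\log\int\bar u^s\dd\bar\pi$. From $\min\{u_0,t\}\le u_0^st^{1-s}$ we get $A(t)\le t^{1-s}e^{d\psi(s)}$ for $0\le s\le1$. If $c<D$, then $\psi'(0+)<c<\psi'(1-)$, so $\psi'(s)=c$ for some $s\in(0,1)$. Under the product law proportional to $u_0^s\pi$, we have $\ell=cd+o(d)$ with probability tending to one. On that event $\min\{u_0,t\}\ge u_0^st^{1-s}e^{-o(d)}$, which gives the matching lower bound. If $c\ge D$, the law of large numbers under $\mu_0$ gives $A(t)\ge e^{-o(d)}$, which matches $s=1$.
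\end{proof}

\section{Proofs for arbitrary targets}
\begin{proof}[Proof of Theorem~\ref{thm:general}]
By truncating and normalizing $u_0$, we may assume that it is regular. Indeed, $\mathsf S$ and $\TV(\mu_t,\pi)$ are continuous in $u_0\in L^1(\pi)$, and the entropies of the truncations converge to $\Ent$.

By \eqref{eq:entropy}, $\En(Y_t)\le t\int_0^t\En(\log u_s)\dd s\le t\Ent$. For any $f$ admissible in $\mathsf S(\eta)$, \eqref{eq:weak} gives $\int f\dd(\mu_0-\mu_t)\le\sqrt{\eta t\Ent}$. This proves the lower bound.

For the upper bound, set $\eta=1/(4t)$. Let $w\in C_c^\infty$ and $\xi=u_0-1+Lw$. We claim that
\begin{align}
\TV(\mu_t,\pi)\le\tfrac12\|\xi\|_1+\sqrt{\eta\En(w)}.\label{eq:primal}
\end{align}
We may assume that $\|\xi\|_1\le2$. The regular functions $v_0=u_0+\xi^-$ and $\tilde v_0=1+\xi^+$ have the same mass, which is at most $2$, and $v_0-\tilde v_0=-Lw$. The logarithmic mean is at most the arithmetic mean, so the Cauchy--Schwarz inequality gives
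\[
\|v_s-\tilde v_s\|_1^2\le2\int(v_s-\tilde v_s)\log\frac{v_s}{\tilde v_s}\dd\pi=-N'(s).
\]
The left side is nonincreasing in $s$. Hence $\|v_t-\tilde v_t\|_1^2\le\En(w)/t$. By \eqref{eq:contraction}, $\|u_t-1\|_1\le\|\xi\|_1+\|v_t-\tilde v_t\|_1$, and \eqref{eq:primal} follows.

Now consider the seminorm
\[
Q(z)=\inf_{w\in C_c^\infty}\Big\{\tfrac12\|z+Lw\|_1+\sqrt{\eta\En(w)}\Big\}
\]
on $L^1(\pi)$. By the Hahn--Banach theorem there is $f\in L^\infty$ with $|\int fz\dd\pi|\le Q(z)$ for all $z$, and with $\int f(u_0-1)\dd\pi=Q(u_0-1)$. Then $|f|\le\frac12$ and $|\int fLw\dd\pi|\le\sqrt{\eta\En(w)}$. The latter inequality extends from the core $C_c^\infty$ to the domain of $L$. Taking $w=P_{2s}f$ gives
\[
\En(P_sf)\le\sqrt{\eta\En(P_{2s}f)}\le\sqrt{\eta\En(P_sf)} .
\]
Letting $s\to0$, we find $\En(f)\le\eta$. So $f+\frac12$ is admissible in $\mathsf S(\eta)$, and $\TV(\mu_t,\pi)\le Q(u_0-1)\le\mathsf S(\eta)$.
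\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:modes}]
The normalizing constant of $\pi_\eps$ is $e^{o(1/\eps)}$, and $\Ent=O(1/\eps)$. The measure $\pi_0$ is supported on the compact set $\{V=0\}$, which meets only finitely many components of each set $\{V<c\}$. Replacing $f$ by $1-f$, we can write $\mathsf S$ as the supremum of $\int f\dd(\pi_\eps-\mu_0)$.

Let $c<c'<c''$. Set $f=\min\{1,(c''-V)/(c''-c')\}$ on those components $U$ of $\{V<c''\}$ for which $\pi_0(U)>\mu_0(U)$, and $f=0$ elsewhere. Then $\En(f)\le e^{-(c'-o(1))/\eps}$ and $\int f\dd(\pi_\eps-\mu_0)\ge\Gamma(c'')-o(1)$. Theorem~\ref{thm:general} gives $\liminf\TV(\mu_t,\pi_\eps)\ge\Gamma(c'')$. Now let $c''\downarrow c$.

Conversely, in each component $U$ of $\{V<c\}$ that meets $\{V=0\}$, choose a smooth connected open set $U'\Subset U$ containing $U\cap\{V=0\}$. Let $0\le f\le1$ and $\En(f)\le1/(4t)$. Since $\sup_{U'}V<c$, the integral $\int_{U'}|\nabla f|^2\dd x$ is exponentially small in $1/\eps$. By the Poincar\'e inequality on $U'$, the function $f$ is exponentially close in $L^2(U',\mathrm dx)$ to a constant $f_U\in[0,1]$. Both densities $\pi_\eps$ and $\mu_0$ are at most $e^{o(1/\eps)}$. Hence, uniformly in $f$,
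\[
\int f\dd(\pi_\eps-\mu_0)\le\sum_Uf_U\big(\pi_0(U)-\mu_0(U')\big)+o(1)\le\sum_U\big(\pi_0(U)-\mu_0(U')\big)^++o(1).
\]
Letting $U'\uparrow U$ gives $\limsup\TV(\mu_t,\pi_\eps)\le\Gamma(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:never}]
By continuity we may assume that $u_0$ is regular. Let $\delta=1/K$ and $v_s=S_s(u_0+\delta)$. Then $v_s\ge\delta$, $\int v_s\dd\pi\le2$ and $\|v_s-u_s\|_1\le\delta$. Since $|\log v_s|\le\log K+\sqrt{v_s}$, the function $Y_t=\int_0^t\log v_s\dd s$ satisfies $\|Y_t\|_2\le t(\log K+\sqrt2)$. By \eqref{eq:weak} and the spectral theorem,
\[
\|P_{Kt}(v_t-v_0)\|_1\le\|LP_{Kt}Y_t\|_2\le\frac{\|Y_t\|_2}{eKt}\le\frac{\log K+\sqrt2}{eK}.
\]
Finally,
\[
P_{Kt}u_0-1=P_{Kt}(v_0-v_t)+P_{Kt}(v_t-\delta-1),
\]
and $\|v_t-\delta-1\|_1\le\|u_t-1\|_1+2\delta$. Adding the two bounds and dividing by $2$ proves the claim.
\end{proof}

\section{Proofs for the minimizing movement scheme}
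\begin{lemma}[One step]\label{lem:step}
Let $\pi$ be log-concave, and let $\nu\in\mathcal P_2$ satisfy $\DKL(\nu|\pi)<\infty$. Let $\mu$ minimize $\DKL(\pi|\mu)+\frac1{2h}W_2^2(\mu,\nu)$. Let $\gamma(\mathrm dx,\mathrm dy)$ be an optimal plan with first marginal $\mu$ and second marginal $\nu$. Then $\mu=u\pi$ with $u>0$ almost everywhere, and
\begin{align}
\DKL(\mu|\pi)+h\,\En(\log u)\le\DKL(\nu|\pi).\label{eq:stepentropy}
\end{align}
The function $r=1/u$ has a nonnegative version such that $\sqrt r$ is Lipschitz with constant $(2h)^{-1/2}$. For this version and $\gamma$-almost every $(x,y)$,
\begin{align}
x-y=h\nabla r(x),\qquad r(x)\ge r(y)+\frac{|x-y|^2}{2h}.\label{eq:optimality}
\end{align}
\end{lemma}
\begin{proof}
\emph{Entropy.} Let $\rho_s$ be the Fokker--Planck flow started at $\mu$. For log-concave $\pi$, it satisfies the evolution variational inequality \cite[Chapter~11]{AGS}
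\[
\tfrac12W_2^2(\rho_s,\nu)-\tfrac12W_2^2(\mu,\nu)\le s\big(\DKL(\nu|\pi)-\DKL(\rho_s|\pi)\big).
\]
By the minimality of $\mu$,
\begin{align}
\frac hs\big(\DKL(\pi|\mu)-\DKL(\pi|\rho_s)\big)\le\DKL(\nu|\pi)-\DKL(\rho_s|\pi).\label{eq:interchange}
\end{align}
The left side is nonnegative by the data processing inequality. Lower semicontinuity gives $\DKL(\mu|\pi)<\infty$, so $\mu=u\pi$. Since $\pi$ is a competitor, $\DKL(\pi|\mu)<\infty$. Thus $u>0$ almost everywhere and $\log u\in L^1(\pi)$.

For the truncations $u_n=\max\{\min\{u,n\},1/n\}$ we have
\[
\int\log P_su_n\dd\pi-\int\log u_n\dd\pi=\int_0^s\En(\log P_\theta u_n)\dd\theta .
\]
The functional $\En$ is lower semicontinuous under convergence in measure, as one sees by truncation. Fatou's lemma therefore gives
\[
\DKL(\pi|\mu)-\DKL(\pi|\rho_s)\ge\int_0^s\En(\log P_\theta u)\dd\theta .
\]
Insert this in \eqref{eq:interchange} and let $s\to0$. Lower semicontinuity yields \eqref{eq:stepentropy}.

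\emph{Optimality.} Let $B\subset\R^d\times\R^d$ be a Borel set. Let $B'\subset\R^d$ be a bounded set of positive measure on which $r$ is bounded. Perturb $\gamma$ by taking a fraction $\eps$ of $\gamma|_B$ and replacing its first coordinate by an independent sample from $\pi(\cdot\,|B')$. The second marginal is unchanged. The first marginal has density
\[
u\Big(1-\eps\,\gamma(B|x)+\eps\,\frac{\gamma(B)}{\pi(B')}\,r\one_{B'}\Big).
\]
We bound $W_2^2$ by the cost of the perturbed plan and differentiate at $\eps=0$. Minimality gives
\[
\int_B\int_{B'}\big(q_{x,y}(z)-r(z)\big)\dd\pi(z)\dd\gamma(x,y)\ge0,\qquad
q_{x,y}(z)=r(x)+\frac{|z-y|^2-|x-y|^2}{2h}.
\]
Hence there is a set of pairs $(x,y)$ of full $\gamma$-measure for which $r(x)<\infty$ and $q_{x,y}\ge r$ almost everywhere. Let $\tilde r$ be the infimum of these paraboloids. Each of them is nonnegative everywhere, by continuity. The infimum is unchanged on passing to a suitable countable subfamily, so $\tilde r\ge r$ almost everywhere. Since $q_{x,y}(x)=r(x)$ and $\mu$ is equivalent to $\pi$, we have $\tilde r=r$ almost everywhere.

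We use this version of $r$. The function $r(z)-|z|^2/(2h)$ is finite and concave, so $r$ is locally Lipschitz. For $\gamma$-almost every $(x,y)$, it is differentiable at $x$ and is touched there from above by $q_{x,y}$. This gives the first part of \eqref{eq:optimality}. The second part is $r(y)\le q_{x,y}(y)$. Together they imply $h|\nabla r|^2\le2r$ almost everywhere, which is the Lipschitz bound on $\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jko}]
Write $t=kh$, $\mu^i=u^i\pi$ and $r^i=1/u^i$. Let $\gamma^i$ be an optimal plan between $\mu^i$ and $\mu^{i-1}$. For a set $B$, let $B_s$ be its open $s$-neighborhood. We compute the limit of $1-\TV(\mu^k,\pi)=\int\min\{u^k,1\}\dd\pi$.

\emph{Step 1: two transport estimates.} By \eqref{eq:stepentropy},
\begin{align}
h\sum_{i=1}^k\En(\log u^i)\le\Ent=dD.\label{eq:sum}
\end{align}
We have $u^i|\nabla r^i|=|\nabla\log u^i|$. For every Borel set $F$, \eqref{eq:optimality} and the Cauchy--Schwarz inequality thus give
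\begin{align}
\sum_{i=1}^k\int_{\{x\in F\}}|x-y|\dd\gamma^i=h\sum_{i=1}^k\int_F|\nabla\log u^i|\dd\pi\le\sqrt{t\,\Ent\,\pi(F)}.\label{eq:inflow}
\end{align}

Next, let $a>0$, $0\le f\le1$ and $U=\{r^i<1/a\}$. By \eqref{eq:optimality}, for $\gamma^i$-almost every pair with $x\in U$, we have $y\in U$ and $|x-y|^2<2h/a$. Write $f(x)\le f(y)+(f(x)-f(y))^+$ in the integral $\int_Uf\dd\mu^i$, and subtract $a\int_Uf\dd\pi$. This gives
\begin{align}
\int f(u^i-a)^+\dd\pi\le\int f(u^{i-1}-a)^+\dd\pi+\int_{\{|x-y|^2<2h/a\}}\big(f(x)-f(y)\big)^+\dd\gamma^i.\label{eq:excess}
\end{align}
With $f=1$, we see that $\|(u^i-a)^+\|_1$ is nonincreasing in $i$. In particular, so is $\TV(\mu^i,\pi)$.

\emph{Step 2: the scheme is no faster than claimed.} Let $c<D$ and $a>2\kappa/\omega(c)$. Choose $\eta>0$ such that $\sqrt{2\kappa/a}+2\eta<\sqrt{\omega(c)}$. For $x\in\R^d$, let $\hat x$ be the empirical measure of its coordinates. Set
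\[
E=\{x:W_2(\hat x,\bar\mu)\le\eta\},\qquad F=E_{1+\sqrt{2h/a}}.
\]
The law of large numbers gives $\mu_0(E)\to1$. We have $W_2(\hat x,\hat y)\le|x-y|/\sqrt d$. So for large $d$ and $x\in F$, the measure $\hat x$ lies in the closed $W_2$-ball of radius $\sqrt{2\kappa/a}+2\eta$ around $\bar\mu$. This ball is weakly closed. The minimum of $\DKL(\cdot\,|\bar\pi)$ on it is attained, and it exceeds $c$ by the choice of $\eta$. By Sanov's theorem \cite[Theorem~6.2.10]{DZ}, there is $c'>c$ such that $\pi(F)\le e^{-c'd}$ for large $d$.

Apply \eqref{eq:excess} with $f=\min\{1,\dist(\cdot,E)\}$. If $f(x)>f(y)$ and $|x-y|^2<2h/a$, then $y\in E_1$ and hence $x\in F$. Summing over $i$ and using \eqref{eq:inflow}, we get
\[
\int f(u^k-a)^+\dd\pi\le\mu_0(E^c)+\sqrt{t\,\Ent\,\pi(F)}\longrightarrow0.
\]
Since $f=1$ outside $F$ and $\pi(F)\to0$, it follows that $\limsup\int\min\{u^k,1\}\dd\pi\le a$. Now let $a\downarrow2\kappa/\omega(c)$.

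\emph{Step 3: a good iterate.} By \eqref{eq:sum}, some $j\in\{1,\dots,k\}$ satisfies $\En(\log u^j)\le dD/t$. Let $m=\exp\int\log u^j\dd\pi$, so that $m\le1$. The Poincar\'e and Chebyshev inequalities give, for each fixed $\eps>0$,
\[
\pi\big(|\log(u^j/m)|>\eps\big)=O(d/t)\longrightarrow0.
\]
Hence $1-\TV(\mu^k,\pi)\ge1-\TV(\mu^j,\pi)\ge m-o(1)$.

Set $m_*=1$ if $c>D$, and $m_*=\min\{1,2\kappa/\omega(c)\}$ if $c<D$. It remains to show that $\liminf m\ge m_*$. Suppose instead that $m\to m_\infty<m_*$ along a subsequence, and fix $a\in(m_\infty,m_*)$. Along this subsequence,
\begin{align}
\pi(u^j>a)=O(d/t).\label{eq:small}
\end{align}

If $c>D$, take $M=e^{c'd}$ with $D<c'<c$. By Step 1 and the law of large numbers,
\[
1=\int u^j\dd\pi\le a+M\pi(u^j>a)+\|(u_0-M)^+\|_1\longrightarrow a<1,
\]
which is a contradiction.

\emph{Step 4: the case $c<D$.} Now $\kappa>0$ and $a<2\kappa/\omega(c)$. Fix a constant $M>1$ so large that
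\[
\varrho:=\sqrt{2\kappa}\,(a^{-1/2}-M^{-1/2})>\sqrt{\omega(c)}.
\]
Set $G=\{r^j<1/M\}$ and $R=\sqrt{2h}\,(a^{-1/2}-M^{-1/2})=(\varrho+o(1))\sqrt d$. The Lipschitz bound on $\sqrt{r^j}$ gives $G_R\subset\{r^j<1/a\}$. By \eqref{eq:small},
\begin{align}
\pi(G_R)=O(d/t),\qquad\mu^j(G)\ge1-a-M\pi(u^j>a)=1-a-o(1).\label{eq:G}
\end{align}

We first show that the mass in $G$ started near $G$. Let $s=\sqrt{2C_P}$, and let $B$ be an open set with $\pi(B_s)\le\frac12$. The Poincar\'e inequality for $(1-\dist(\cdot,B)/s)^+$ gives
\[
\tfrac12\pi(B)\le\tfrac12\big(\pi(B_s)-\pi(B)\big),\qquad\text{that is,}\qquad\pi(B_s)\ge2\pi(B).
\]
By iteration, $\pi(G_1)\le2^{-\lfloor(R-1)/s\rfloor}\pi(G_R)$. Since $R$ is of order $\sqrt d$, we get $t\,\Ent\,\pi(G_1)\to0$. Now test the successive steps with $f=(1-\dist(\cdot,G))^+$. The difference $f(x)-f(y)$ is at most $|x-y|$, and it is positive only if $x\in G_1$. So \eqref{eq:inflow} and \eqref{eq:G} give
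\[
\mu_0(G_1)\ge\mu^j(G)-\sqrt{t\,\Ent\,\pi(G_1)}\ge1-a-o(1).
\]

Finally, choose a probability measure $\rho$ on $\R$ with $W_2(\rho,\bar\mu)<\varrho$, as follows. If $c=0$, take $\rho=\bar\pi$. If $c>0$, mix a minimizer for $\omega(c)$ with a small proportion of $\bar\pi$; by convexity, $\DKL(\rho|\bar\pi)<c$. Couple $X\sim\mu_0$ and $X'\sim\rho^{\otimes d}$ optimally and independently in each coordinate. Then $|X-X'|<R-1$ with probability tending to one, so
\[
\rho^{\otimes d}(G_R)\ge\mu_0(G_1)-o(1)\ge1-a-o(1).
\]
If $c=0$, this contradicts $\pi(G_R)\to0$. If $c>0$, choose $c'$ with $\DKL(\rho|\bar\pi)<c'<c$. By the law of large numbers, $\mathrm d\rho^{\otimes d}/\mathrm d\pi\le e^{c'd}$ with $\rho^{\otimes d}$-probability tending to one. Hence $\pi(G_R)\ge(1-a-o(1))e^{-c'd}$. This contradicts \eqref{eq:G}, because $t=e^{(c+o(1))d}$.
\end{proof}

\end{document}
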